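\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\CN}{\mathcal{N}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\load}{load}

\begin{document}
\title{Scheduling Small Jobs with Memory Constraints on Unrelated Machines: Asymptotically Tight Bounds for Bounded-Degree Planar Graphs and Quasi-Uniform Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Scheduling Small Jobs with Memory Constraints}
\institute{}
\maketitle

\begin{abstract}
When a mesh is distributed over a parallel computer, each machine stores the data of its own cells and of their neighbors, and the makespan has to be minimized within the memory capacities. The published approximation schemes for this problem need a constant number of machines and a graph of bounded tree-width. We allow any number of unrelated machines with arbitrary capacities, and any hyperfinite class of graphs, such as the planar graphs or the well-shaped meshes of bounded degree. We compute in polynomial time a schedule that exceeds the optimal makespan by $O_\varepsilon(1)$ jobs, and $1+\varepsilon$ times each capacity by $O_\varepsilon(1)$ data items. Suppose that every job and every item is at most a fraction $1/N$ of the corresponding bound, with $N$ fixed. We show that, unless P\,=\,NP, the best ratio achievable on both criteria is $1+\Theta(N^{-1/(d+1)})$ for quasi-uniform meshes of dimension $d$, and $1+\Theta(1/\log N)$ for planar graphs with a fixed maximum degree $\Delta\ge3$. For machines of identical speed and arbitrary capacities, we obtain on every hyperfinite class a factor $1+\varepsilon$ on both criteria, up to one job per machine.
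\end{abstract}

\section{Introduction}
This paper deals with the problem $R|G,mem|C_{max}$, the version of the scheduling problem of Angel et al.~\cite{A16,A22} in which the machines are unrelated and their number belongs to the input. The problem models a numerical simulation on a mesh. The computation of a cell reads the data of the adjacent cells, so a machine keeps a layer of \emph{ghost cells} around its own part of the mesh. In this application the mesh has dimension two or three, hence a large tree-width. The machines are numerous and may differ in speed and in memory, and each of them holds many cells. Our aim is to determine how well the problem can be approximated in this setting.

An instance consists of a graph $G(J,E)$ on a set $J$ of $n$ jobs, and of $k$ machines. Job $j$ takes time $p_{ij}\in\mathbb N\cup\{\infty\}$ on machine $i$, and it is \emph{allowed} on $i$ if $p_{ij}$ is finite. Its data item has weight $m_j\in\mathbb N$, and machine $i$ has capacity $M_i\in\mathbb N$. Let $\CN[S]$ be the set of jobs that belong to $S$ or have a neighbor in $S$, and let $m(S)=\sum_{j\in S}m_j$. A \emph{schedule} puts each job on a machine where it is allowed. If machine $i$ receives the set $S$, it works for a time $\sum_{j\in S}p_{ij}$ and uses the memory $m(\CN[S])$. The instance is \emph{feasible} if some schedule respects all capacities, and then $C^*$ is the least makespan of such a schedule. We write $P|G,mem|C_{max}$ when $p_{ij}=p_j$ for all $i$; the capacities remain arbitrary.

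Deciding feasibility is NP-hard, so both criteria are relaxed. An \emph{$(\alpha,\alpha')$-approximation algorithm} runs in polynomial time and returns, for a feasible instance, a schedule of makespan at most $\alpha C^*$ in which each machine $i$ uses memory at most $\alpha'M_i$. Let $p_{max}$ be the largest finite processing time and $m_{max}$ the largest weight. A feasible instance is \emph{$N$-fine} if $p_{max}\le C^*/N$ and $m_{max}\le M_i/N$ for all $i$. For a class of graphs $\CG$ and a fixed $N$, the \emph{threshold} $\rho_\CG(N)$ is the infimum of the numbers $\rho\ge0$ such that the $N$-fine instances with $G\in\CG$ admit a $(1+\rho,1+\rho)$-approximation algorithm.

\subsection{Related problems}
For a constant $k$, a $(1+\varepsilon,1+\varepsilon)$-approximation was obtained by Angel, Chevalier, Ledoux, Morais and Regnault~\cite{A16} for bounded path-width, and by Angel, Morais and Regnault~\cite{A22} for bounded tree-width. The second paper ends by asking about more general graphs, and singles out planar graphs and bounded local tree-width.

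Without memory, the problem is $R||C_{max}$, for which Lenstra, Shmoys and Tardos~\cite{LST} find a makespan of at most $C^*+p_{max}$. With memory alone and equal capacities, it is a case of submodular load balancing, which has an $O(\sqrt{n/\log n})$-approximation~\cite{SF}. The center of a star behaves like a setup shared by a class of jobs, and setups make unrelated machines hard to approximate within a logarithmic factor~\cite{JMM}. Makarychev and Makarychev~\cite{MM} partition a graph under $d$ unrelated additive capacities per part. On minor-free graphs they approximate the total cut within a constant, and exceed the capacities by a factor $5d(1+\varepsilon)$. Approximation schemes for maximizing one sum of local terms are known on planar and hyperfinite graphs~\cite{Baker,RWZ,SETK}. In our problem, $2k$ such sums must all be kept small.

\subsection{Main Contribution}
We first extend the theorem of Lenstra, Shmoys and Tardos to memory constraints (Theorem~\ref{th-main}). On every hyperfinite class and for every $\varepsilon>0$, we obtain a makespan of at most $C^*+Ap_{max}$ and a memory of at most $(1+\varepsilon)M_i+Am_{max}$ on every machine $i$. The constant $A$ depends only on the class and on $\varepsilon$. Hyperfinite classes have bounded degree, and they include the minor-free graphs and the well-shaped meshes of bounded degree. On minor-free graphs of bounded degree, the single job in the bound of~\cite{LST} becomes a \emph{ball}: $A$ is proportional to the largest number of vertices in a ball of radius $O(1/\varepsilon)$.

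We then prove that, unless P\,=\,NP, an error proportional to a ball of radius $\Omega(1/\varepsilon)$ is necessary, in any class closed under disjoint union (Theorem~\ref{th-hard}). The two results give the following thresholds (Theorem~\ref{th-threshold}), where $\Delta\ge3$ is fixed and the lower bounds assume P\,$\ne$\,NP.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\qquad}l}
\hline
Class $\CG$ & $\rho_\CG(N)$\\
\hline
disjoint unions of paths & $\Theta(N^{-1/2})$\\
quasi-uniform meshes of dimension $d$ & $\Theta(N^{-1/(d+1)})$\\
forests, or planar graphs, of degree at most $\Delta$ & $\Theta(1/\log N)$\\
all graphs of degree at most $\Delta$; all forests & $\Omega(1)$\\
\hline
\end{tabular}
\end{center}
Thus binary trees are much harder than three-dimensional grids. With many unrelated machines, neither bounded tree-width nor bounded local tree-width is enough for an approximation scheme, even for small jobs.

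For $P|G,mem|C_{max}$ on a hyperfinite class, with jobs of any size, we obtain a factor $1+\varepsilon$ on both criteria, except that at most $\varepsilon k$ machines receive one more job (Theorem~\ref{th-ident}). Unless P\,=\,NP, extra jobs cannot be avoided on planar graphs of degree three.

For a constant $k$, one may cut the graph by the shifting technique~\cite{Baker,HM} and optimize afterwards, because some shift harms no machine. For a large $k$, every shift may run along the cells of some machine. We therefore optimize first, with a linear program that does not depend on the cuts. We then choose the cuts by a rounding procedure which controls the new ghost cells of all machines at once.

\subsection{Outline of the Paper}
Section~\ref{sec-def} introduces the graph classes and a known rounding lemma. Section~\ref{sec-algo} gives the algorithm for unrelated machines, and Section~\ref{sec-ident} applies it to identical speeds. The lower bounds and the thresholds are in Section~\ref{sec-hard}. Section~\ref{sec-conclu} lists what remains open.

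\section{Definitions}\label{sec-def}
Vectors are nonnegative and rational, and are compared coordinatewise. The \emph{norm} of a vector is the sum of its coordinates, and $\one$ is the all-ones vector. We use $\Delta\ge1$ for a bound on the degrees. The \emph{growth} $\beta(r)$ of a class is the largest number of vertices in a ball of radius $r$ of one of its graphs. The graph $G^g$ joins the vertices at distance at most $g$ in $G$. A set of vertices \emph{splits} a vertex $x$ if it meets $\CN[x]$ without containing it.

An \emph{$(r,K,s)$-cover} of $G$, for an integer $r\ge1$, is a family $\CU$ of vertex sets such that:
\begin{enumerate}
\item every ball of radius $r$ is contained in a set of $\CU$;
\item every vertex lies in at most $K$ sets of $\CU$;
\item every set of $\CU$ has at most $s$ vertices.
\end{enumerate}
We use two constructions. For every excluded minor there is a constant $K$ such that, for every $r$, a family satisfying the first two conditions, whose sets have diameter at most $Kr$ in the metric of $G$, can be computed in polynomial time~\cite{KPR,FT,KLMN} (see~\cite{Filtser} for an account and better constants). This is an $(r,K,\beta(Kr))$-cover.

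Next, fix integers $d,\kappa\ge1$. A \emph{quasi-uniform mesh of dimension $d$} is a graph whose vertices are given points of $\mathbb Q^d$, such that adjacent vertices are at $\ell_\infty$-distance at most $1$, and each cube $a+[0,1)^d$ with $a\in\mathbb Z^d$ contains at most $\kappa$ vertices. The cubes $2ra+[0,4r)^d$, $a\in\mathbb Z^d$, define an $(r,2^d,\kappa(4r)^d)$-cover.

A class is \emph{hyperfinite} if for every $\gamma>0$ there is a $g$ such that every subgraph of one of its graphs can be broken into components of at most $g$ vertices by deleting at most a fraction $\gamma$ of its edges. Considering stars shows that such a class has bounded degree. A \emph{separator} of a graph on $t$ vertices is a vertex set whose deletion leaves components of at most $2t/3$ vertices. A class has \emph{sublinear separators} if the $t$-vertex subgraphs of its graphs have separators of size $o(t)$. If this size is $O(t^{a})$ with $a<1$ and the degree is bounded, then the class is hyperfinite~\cite{LT}. This applies to minor-free graphs and to well-shaped meshes of any fixed dimension~\cite{MTTV}, when their degree is bounded.

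We say that a class of bounded degree is \emph{divisible} if for every $\gamma>0$ there is a $g$ with the following property. Each graph of the class has a random partition into connected sets of at most $g$ vertices, in which each $\CN[x]$ lies in a single part with probability at least $1-\gamma$.

Romero, Wrochna and \v{Z}ivn\'y~\cite[Theorem~1.6]{RWZ} proved that, for a hyperfinite class and any $\gamma'>0$, there is a $g$ such that each graph $G$ of the class has a random vertex set $X$ with $\Pr[v\in X]\le\gamma'$ for all $v$, and with all components of $G-X$ of size at most $g$. Take as parts these components and the single vertices of $X$. A ball of radius $r$ avoids $X$ with probability at least $1-\gamma'\beta(r)$, and then it lies in one part. Hence \emph{a hyperfinite class $\CG$ is divisible, and so is $\{G^r:G\in\CG\}$ for each fixed $r$.}

Our last tool is a form of the rounding theorems of Beck and Fiala~\cite{BF} and Karp et al.~\cite{Karp}. We include the standard proof by iterated relaxation~\cite{LRS}.

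\begin{lemma}\label{lem-round}
Let $X_1,\dots,X_q$ be random vectors with explicitly given finite distributions, all of whose values have norm at most $L$. One can choose in polynomial time a value $x_t$ of each $X_t$ so that $\sum_t x_t\le\sum_t\E[X_t]+L\one$.
\end{lemma}

\begin{proof}
Take a variable $\xi_{t,v}\ge0$ for each value $v$ of $X_t$. Impose $\sum_v\xi_{t,v}=1$ for each $t$, and $\sum_{t,v}\xi_{t,v}v_o\le\sum_t\E[X_t]_o$ for each coordinate $o$. This system is feasible. Compute a vertex, and delete for good the variables equal to $0$.

Suppose that the set $F$ of fractional variables is not empty. Let $q'<|F|$ be the number of indices $t$ that occur in it, and let $R$ be the number of coordinate constraints still present. At a vertex we have $|F|\le q'+R$. Therefore $R\ge1$ and $\sum_F(1-\xi_{t,v})=|F|-q'\le R$. By averaging, one of the $R$ coordinates satisfies $\sum_F(1-\xi_{t,v})v_o\le L$. We drop its constraint, which no later solution can exceed by more than $L$, and we repeat. Each round drops a constraint, so we reach an integral vertex. \qed
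\end{proof}

\section{An Algorithm Using Linear Programming}\label{sec-algo}
We describe the algorithm for a more general \emph{labeling problem}, which is needed again in Section~\ref{sec-ident}. We are given $G(J,E)$, a set $\Lambda$ of labels, a list of allowed labels for each job, and a budget vector $B$, whose coordinates we call \emph{resources}. For each label $\ell$ and each vertex $j$ we are also given two vectors $a_{\ell j}$ and $f_{\ell j}$ of norm at most $1$. A \emph{labeling} $\varphi$ of $U\subseteq J$ gives an allowed label to each job of $U$, and
\[
\load(\varphi)=\sum_{j\in U}a_{\varphi(j)j}+\sum_{x\in J}\ \sum_{\ell\in\varphi(\CN[x]\cap U)}f_{\ell x}.
\]
This vector has norm at most $(\Delta+2)|U|$. We look for a labeling of $J$ with load at most $B$.

\subsection{The Algorithm}
We work with a family $\CU$ of sets of at most $s$ vertices. It is either a given $(r,K,s)$-cover or, for a divisible class, the family of all connected sets of at most $s$ vertices, where the constant $s$ comes from Lemma~\ref{lem-div}. There are three steps.

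\smallskip
{\bf Relaxation.} Find numbers $y_{\ell j},z_{\ell x}\ge0$ and, for each $U\in\CU$, a distribution $\mu_U$ on the labelings of $U$, such that
\begin{align}
y_{\ell j}&=\Pr_{\varphi\sim\mu_U}[\varphi(j)=\ell] &&(U\in\CU,\ j\in U,\ \ell\in\Lambda),\label{lp1}\\
z_{\ell x}&\ge\Pr_{\varphi\sim\mu_U}[\ell\in\varphi(\CN[x]\cap U)] &&(U\in\CU,\ x\in J,\ \ell\in\Lambda),\label{lp2}\\
\Delta+1&\ge\textstyle\sum_\ell z_{\ell x} &&(x\in J),\label{lp3}\\
B&\ge\textstyle\sum_{\ell,j}y_{\ell j}a_{\ell j}+\sum_{\ell,x}z_{\ell x}f_{\ell x}.\label{lp4}
\end{align}
If there is no solution, report failure. Otherwise put $w_x=\sum_\ell z_{\ell x}f_{\ell x}$. By~\eqref{lp3}, this vector has norm at most $\Delta+1$.

\smallskip
{\bf Partition.} Compute a partition of $J$ in which each part is contained in a set of $\CU$. Let $e(x)$ be the number of parts that meet $\CN[x]$, minus one. The partition is chosen by Lemma~\ref{lem-cover} or Lemma~\ref{lem-div}, so that $\sum_xe(x)w_x$ is small in every coordinate.

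\smallskip
{\bf Labeling.} For each part $P$, take a set $U\in\CU$ containing $P$, and let $\varphi_P$ be the restriction to $P$ of a labeling drawn from $\mu_U$. Apply Lemma~\ref{lem-round} to the random vectors $\load(\varphi_P)$, and return the union of the chosen labelings.

\begin{theorem}\label{th-main}
Consider feasible instances of $R|G,mem|C_{max}$ in which $G$ has degree at most $\Delta$. In each of the following cases, one can compute a schedule of makespan at most $C^*+Ap_{max}$ in which every machine $i$ uses memory at most $(1+\varepsilon)M_i+Am_{max}$.
\begin{enumerate}
\item[(a)] An $(r,K,s)$-cover is given, $\varepsilon=2K/r$ and $A=(2\Delta+3)s$. The running time is $2^{O(s)}$ times a polynomial in $r$ and in the input size.
\item[(b)] The graph belongs to a fixed hyperfinite class, and $\varepsilon>0$ is fixed. The constant $A$ depends only on the class and on $\varepsilon$. The running time is polynomial, with an exponent that depends on neither.
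\end{enumerate}
\end{theorem}

\subsection{Algorithm Correctness}
The next two lemmas carry out the partition step, one for each case.

\begin{lemma}\label{lem-cover}
If $\CU$ is an $(r,K,s)$-cover, one can compute a partition such that
\[
\sum_xe(x)w_x\le\frac{2K}{r}\sum_xw_x+(\Delta+1)s\one .
\]
\end{lemma}

\begin{proof}
Let $h_U(v)$ be the distance, possibly infinite, from $v$ to $J\setminus U$. For $t\in\{2,\dots,r+1\}$, let $U^t=\{v:h_U(v)\ge t\}\subseteq U$. Along an edge, $h_U$ changes by at most $1$. So if $U^t$ splits $x$, then $t\in\{h_U(x),h_U(x)+1\}$, and in particular $x\in U$. It follows that each $x$ is split by $U^t$ for at most $2K$ pairs $(U,t)$, and that the vector
\[
o(U,t)=\sum_{x\text{ split by }U^t}w_x
\]
has norm at most $(\Delta+1)s$. Lemma~\ref{lem-round}, applied with a uniform $t$ for each $U$, gives values $t_U$ such that
\[
\sum_Uo(U,t_U)\le\frac{2K}{r}\sum_xw_x+(\Delta+1)s\one .
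\]

The sets $U^{t_U}$ cover $J$, because $h_U(v)\ge r+1$ when $U$ contains the ball of radius $r$ around $v$. List them in any order, and give each vertex to the first set that contains it. A set that receives a vertex of $\CN[x]$ either splits $x$, or is the first set of the list that contains $\CN[x]$. Hence $e(x)$ is at most the number of sets of the list that split $x$, and $\sum_xe(x)w_x\le\sum_Uo(U,t_U)$. \qed
\end{proof}

\begin{lemma}\label{lem-div}
For every divisible class and every $\varepsilon>0$ there are constants $s$ and $A_0$ with the following property. If $\CU$ consists of the connected sets of at most $s$ vertices, one can compute a partition such that $\sum_xe(x)w_x\le\varepsilon\sum_xw_x+A_0\one$.
\end{lemma}

\begin{proof}
Choose an integer $\tau$, and then a rational $\gamma\in(0,1/2]$, such that
\[
\exp(-\tau/2)+\tau(\Delta+1)\gamma\le\varepsilon/\Delta .
\]
Let $s$ be the size of the parts that divisibility gives for $\gamma$. By linear programming, find $\pi:\CU\to[0,1]$ such that
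\[
\sum_{U\ni x}\pi(U)=1\quad\text{and}\quad\sum_{U\supseteq\CN[x]}\pi(U)\ge1-\gamma\qquad(x\in J).
\]
The probability that $U$ is a part of the random partition is one solution. For each $v\in\CN[x]$, the sets that contain $v$ and split $x$ have total weight at most $\gamma$. So all the sets that split $x$ have total weight at most $(\Delta+1)\gamma$.

Select each $U$ independently with probability $\min\{1,\tau\pi(U)\}$. Give each vertex to the first selected set that contains it, in a fixed order, and make each remaining vertex a part of its own. Call $x$ \emph{safe} if some selected set contains $\CN[x]$ and no selected set splits $x$. Then $e(x)=0$ if $x$ is safe, and $e(x)\le\Delta$ in any case. By the choice of $\tau$ and $\gamma$, a vertex is unsafe with probability at most $\varepsilon/\Delta$. Thus $Y=\Delta\sum_{x\text{ unsafe}}w_x$ satisfies
\[
\sum_xe(x)w_x\le Y\qquad\text{and}\qquad\E[Y]\le\varepsilon\sum_xw_x .
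\]

It remains to find one selection that is good in all coordinates. Color $\CU$ greedily so that two sets meeting the same $\CN[x]$ have different colors. The number $\chi$ of colors is bounded in terms of $s$ and $\Delta$. We decide which sets are selected, one color after the other. Whether $x$ is safe depends only on the sets that meet $\CN[x]$, and at most one of them has the current color. Therefore the expectation of $Y$, given the decisions for the earlier colors and for the current one, is a constant vector plus one term
\[
\Delta\sum_{x\in\CN[U]}\Pr[x\text{ unsafe}\mid\text{earlier decisions, decision for }U]\;w_x
\]
for each set $U$ of the current color. This term takes at most two values, of norm at most $L=\Delta(\Delta+1)^2s$. By Lemma~\ref{lem-round}, we can decide the current color so that the conditional expectation of $Y$ grows by at most $L\one$. At the end, $Y\le\varepsilon\sum_xw_x+\chi L\one$, and we take $A_0=\chi L$. \qed
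\end{proof}

\begin{lemma}\label{lem-label}
Suppose that $\CU$ is an $(r,K,s)$-cover, $\varepsilon=2K/r$ and $A=(2\Delta+3)s$; or that $G$, $\varepsilon$ and $\CU$ are as in Lemma~\ref{lem-div} and $A=A_0+(\Delta+2)s$. If some labeling of $J$ has load at most $B$, the algorithm does not fail. Any labeling that it returns has load at most $(1+\varepsilon)B+A\one$, and the factor $1+\varepsilon$ can be omitted for the resources on which all vectors $f_{\ell x}$ vanish.
\end{lemma}

\begin{proof}
Let $\varphi^*$ be a labeling of $J$ with load at most $B$. Concentrate $\mu_U$ on its restriction to $U$, and let $y_{\ell j}$ and $z_{\ell x}$ be the indicators of $\varphi^*(j)=\ell$ and of $\ell\in\varphi^*(\CN[x])$. This satisfies \eqref{lp1}--\eqref{lp4}.

Now consider any solution of the relaxation. By \eqref{lp1} and \eqref{lp2}, each part $P$ satisfies
\[
\E[\load(\varphi_P)]\le\sum_{j\in P}\sum_\ell y_{\ell j}a_{\ell j}+\sum_{x\in\CN[P]}w_x .
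\]
A vertex $x$ belongs to $\CN[P]$ for exactly $1+e(x)$ parts. The load of a union of labelings is at most the sum of their loads. So the returned labeling has load at most
\[
\sum_{\ell,j}y_{\ell j}a_{\ell j}+\sum_xw_x+\sum_xe(x)w_x+(\Delta+2)s\one\ \le\ B+\varepsilon\sum_xw_x+A\one ,
\]
by \eqref{lp4} and Lemma~\ref{lem-cover} or~\ref{lem-div}. Finally $\sum_xw_x\le B$, and $\sum_xw_x$ vanishes wherever all $f_{\ell x}$ do. \qed
\end{proof}

We can now derive the guarantees of Theorem~\ref{th-main}. Let $C$ be an integer. The labels are the machines, and each machine $i$ has a time resource with budget $C/p_{max}$ and a memory resource with budget $M_i/m_{max}$. (If $p_{max}$ or $m_{max}$ is zero, these resources are omitted.) For a job $j$ allowed on $i$, the vector $a_{ij}$ has the entry $p_{ij}/p_{max}$ on the time resource of $i$. The vector $f_{ix}$ has the entry $m_x/m_{max}$ on the memory resource of $i$. All other entries are zero. By Lemma~\ref{lem-label}, the algorithm succeeds for every $C\ge C^*$. A binary search finds a value $C$ for which it succeeds, and such that $C=0$ or it fails for $C-1$. Then $C\le C^*$, and Lemma~\ref{lem-label} gives the stated bounds.

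\subsection{Algorithm Complexity}
The distributions $\mu_U$ need not be written with one variable per labeling. Number the labels from $1$ to $|\Lambda|$. For each $U$, form a network with nodes $(\ell,S)$, where $0\le\ell\le|\Lambda|$ and $S\subseteq U$. It has an arc from $(\ell-1,S)$ to $(\ell,S')$ if $S\subseteq S'$ and $\ell$ is allowed for all jobs of $S'\setminus S$. The paths from $(0,\emptyset)$ to $(|\Lambda|,U)$ are the labelings of $U$, so we represent $\mu_U$ by a unit flow. The probabilities in \eqref{lp1} and \eqref{lp2} are sums of flow values on the arcs of layer $\ell$. There are at most $3^s|\Lambda|$ arcs, and a path decomposition gives a distribution with at most that many labelings.

The relaxation is thus a linear program of size $3^s$ times a polynomial. In case (a), it is followed by two calls to Lemma~\ref{lem-round}. In case (b), we have $|\CU|=O(n)$, and there are one more linear program and $\chi+1$ calls to Lemma~\ref{lem-round}. Each conditional probability in Lemma~\ref{lem-div} involves a bounded number of sets. This completes the proof of Theorem~\ref{th-main}.

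\section{Application to Machines of Identical Speed}\label{sec-ident}
When the speeds are identical, machines of similar rank in the order of capacities can share one additive error. This allows us to treat jobs of any size.

\begin{theorem}\label{th-ident}
Fix a hyperfinite class and $\varepsilon\in(0,1)$. For a feasible instance of $P|G,mem|C_{max}$ with $G$ in this class, one can compute in polynomial time a schedule, together with at most $\varepsilon k$ \emph{extra jobs} lying on distinct machines, such that:
\begin{enumerate}
\item without the extra jobs, the makespan is at most $(1+\varepsilon)C^*$ and each machine $i$ uses memory at most $(1+\varepsilon)M_i$;
\item an extra job $j$ on machine $i$ satisfies $p_j\le C^*$ and $m(\CN[j])\le M_i$.
\end{enumerate}
\end{theorem}

This is a $(2+\varepsilon,2+\varepsilon)$-approximation for every $k$, and a $(1+\varepsilon,1+\varepsilon)$-approximation when $k<1/\varepsilon$. The proof combines Lemma~\ref{lem-label} with the classical techniques of geometric grouping~\cite{KK} and of rounded vector configurations~\cite{CK}.

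As before, we use a binary search and work with a candidate makespan $C$. Since the data are integers, we may replace $C$ or a capacity by $1/3$ if it is zero. We scale the times so that $C=1$, and assume $M_1\ge\dots\ge M_k$. Choose $\delta\le\varepsilon/7$ with $1/\delta$ an integer, and put
\[
h=1+(4\Delta+8)/\delta,\qquad\eta=\delta/(9h).
\]

{\bf Pieces.} Let $g$ be given by divisibility for $\gamma=\eta/\Delta$. A \emph{piece} is a nonempty clique of $G^g$ with at most $g$ jobs; there are $O(n)$ pieces. Every set $S$ of jobs has a partition into pieces $Q$ with $\sum_Qm(\CN[Q])\le(1+\eta)m(\CN[S])$. Indeed, intersect $S$ with the parts of the random partition: each $x\in\CN[S]$ is counted at most $1+\Delta\gamma$ times in expectation. Let $A\ge1$ be a constant for which Lemma~\ref{lem-label} holds on the graphs $G^g$ with accuracy $\eta$.

\smallskip
{\bf Profiles.} A \emph{type} is a vector $\tau\in[0,1]^2$ of norm greater than $\delta$ whose entries are multiples of $\delta^2$. A \emph{profile} is a vector $c$ with an integer entry $c_\tau\ge0$ for each type, and two more entries $c',c''$ that are positive multiples of $\delta$, such that
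\[
\textstyle\sum_\tau c_\tau\,\tau+(c',c'')\le(1+5\delta)\one .
\]
The number $\Gamma$ of profiles depends only on $\delta$. Put $A'=\Gamma(A/\delta+1)$.

\smallskip
{\bf Groups.} Let $k_1=\lceil A'/\eta^2\rceil$, $n_t=\lceil\eta k_t\rceil$ and $k_{t+1}=k_t+n_t$. The machines $i\le k_1$ are the \emph{top} machines. For each $t$ with $k_t<k$, \emph{group} $t$ consists of the machines $i$ with $k_t<i\le k_{t+1}$. There are $O(\log k)$ groups. The \emph{size} of a piece $Q$ is the vector $(\sum_{j\in Q}p_j,\ m(\CN[Q])/M)$, where $M=M_i$ for a top machine $i$, and $M=M_{k_t}$ for group $t$. For a top machine, $Q$ is \emph{small} if its size has norm at most $\delta/A$. For a group, $Q$ is \emph{small} if its size has norm at most $\delta$. Other pieces are \emph{large}. For a group we only use pieces of size at most $(1,1)$, and the type of a large piece is its size rounded up to multiples of $\delta^2$.

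\begin{lemma}\label{lem-bins}
There is a polynomial-time procedure which may fail only if $C<C^*$, and otherwise covers $J$ by pieces placed on the top machines and in bins attached to the groups. Each top machine and each bin receives a total size of at most $(1+6\delta)\one$, and group $t$ has at most $(1+3\eta)n_t+A'$ bins.
\end{lemma}

\begin{proof}
Suppose that $C\ge C^*$, and cut the job sets of an optimal schedule into pieces as above. On each machine, the sizes add up to at most $(1,1+\eta)$. So a top machine has at most $3A/\delta$ large pieces, and a machine of a group has at most $3/\delta$. To the latter we associate a profile: $c_\tau$ counts its large pieces of type $\tau$, and $(c',c'')$ is the total size of its small pieces, rounded up to positive multiples of $\delta$. The roundings add at most $3\delta+\delta$ to each coordinate, so this is indeed a profile.

We guess the large pieces of each top machine $i$; their total size $v_i$ must be at most $(1,1+\eta)$. For each group $t$ and each profile $c$, we guess the number $\nu_{tc}$ of machines of the group with this profile, rounded up to a multiple of $\eta n_t/\Gamma$; we require $\sum_c\nu_{tc}\le(1+\eta)n_t$. There are boundedly many choices per group, so the total number of guesses is polynomial.

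Each guess defines a labeling problem on $G^g$, with all vectors $a_{\ell j}$ equal to zero. The jobs of the guessed pieces are allowed a label with no load. Every other label $\ell$ names a piece $Q$, is allowed exactly for the jobs of $Q$, and has a \emph{cost} vector. We let $f_{\ell x}$ be this cost for one vertex $x\in Q$, and zero for all other vertices. Since $Q$ is a clique of $G^g$, the load of a labeling is the sum of the costs of the labels in use. The resources and labels are as follows.
\begin{itemize}
\item A top machine $i$ has two resources, with budget $\frac A\delta((1,1+\eta)-v_i)$. Each small piece $Q$ gives a label $(Q,i)$, whose cost on these resources is $A/\delta$ times the size of $Q$.
\item A pair $(t,c)$ has one resource for each entry of $c$, with budget $\nu_{tc}\,c$. Each small piece $Q$ gives a label $(Q,t,c)$, whose cost is its size, placed on the last two resources. Each large piece $Q$ of a type $\tau$ with $c_\tau\ge1$ gives a label $(Q,t,c)$, whose cost is one unit of the resource $\tau$.
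\end{itemize}
All costs have norm at most $1$. For the right guess, the optimal schedule gives a labeling within the budget.

Take any guess for which the algorithm of Lemma~\ref{lem-label} returns a labeling. The guessed pieces and the pieces of the labels in use cover $J$. A top machine receives a total size of at most $((1+\eta)^2+\delta)\one\le(1+6\delta)\one$.

For a pair $(t,c)$, let $\nu=\lceil(1+\eta)\nu_{tc}+A/\delta\rceil$. The nonzero entries of $c$ are at least $\delta$, and its zero entries carry no load. So the load on the resources of $(t,c)$ is at most $\nu c$. We open $\nu$ bins, and give each at most $c_\tau$ large pieces of each type $\tau$. We distribute the small pieces by Lemma~\ref{lem-round}, starting from a uniformly random bin for each piece. Each bin gets small pieces of total size at most $(c',c'')+\delta\one$, hence a total size of at most $(1+6\delta)\one$. Summing over $c$, group $t$ has at most $(1+\eta)^2n_t+A'\le(1+3\eta)n_t+A'$ bins. \qed
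\end{proof}

To finish the proof of Theorem~\ref{th-ident}, keep each job in one place only. For $t\ge2$, the $n_{t-1}$ machines of group $t-1$ have capacity at least $M_{k_t}$. Each of them takes one bin of group $t$, as long as there are some. The remaining bins, including those of group $1$, are \emph{surplus} bins. Since $n_t$ is nondecreasing, the number of surplus bins in groups $1,\dots,t$ is at most
\[
n_t+3\eta(n_1+\dots+n_t)+tA'\le2\eta k_t+6\eta k_t+\eta k_t=9\eta k_t .
\]
Here we used $\eta k_t\ge1$, $k_{t+1}\le2k_t$, and $k_t\ge(1+\eta)^{t-1}k_1\ge\eta tk_1\ge tA'/\eta$.

Consider a surplus bin of group $t$, and give each of its jobs the volume $p_j+m(\CN[j])/M_{k_t}$. An item is needed by at most $\Delta+1$ jobs, so the total volume is at most $(\Delta+2)(1+6\delta)\le2\Delta+4$. Start with one \emph{bundle} per job, and merge two bundles as long as their total volume is at most $\delta$. In the end at most one bundle has volume at most $\delta/2$, so there are at most $h$ bundles. Each has volume at most $\delta$ or is a single job.

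List all bundles by increasing $t$, and put them on machines $1,2,\dots$, one per machine. A bundle of group $t$ goes to a machine $i\le9\eta hk_t=\delta k_t$, so $M_i\ge M_{k_t}$, and there are at most $\delta k$ bundles. The bundles of volume greater than $\delta$ are the extra jobs. Each of them lies in a piece of size at most $(1,1)$, which gives the second property. Without them, the time and the memory of each machine are within a factor $1+7\delta$ of their bounds. This proves Theorem~\ref{th-ident}.

\begin{remark}
Extra jobs are needed, even with equal capacities. It is NP-hard to decide whether a grid graph of degree at most three, with $3k$ vertices, can be partitioned into paths on three vertices~\cite{vB}. Subdivide each edge once, and attach leaves so that each original vertex has degree three. Give the original vertices time $1$ and weight $0$, and the new vertices time $0$ and weight $1$. A new vertex can follow any of its neighbors at no cost. Three original vertices need memory $9$ minus the number of original edges between them. Hence $k$ machines of capacity $7$ achieve makespan $3$ exactly when the partition exists. This excludes an $(\alpha,\alpha')$-approximation with $\alpha<4/3$ and $\alpha'<8/7$, unless P\,=\,NP.
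\end{remark}

\section{Matching Lower Bounds}\label{sec-hard}
The idea of the lower bound is that a ball can be made to behave like one large job. Two machines have just enough memory to share the balls between them without cutting any. Other machines then see each ball as an indivisible load.

\begin{theorem}\label{th-hard}
There is an absolute constant $c>0$ with the following property. Fix a graph $H$ that has a ball of radius $r\ge1$ with at least $b$ vertices, where $b\ge10$, and fix an integer $N\ge b$. Consider the $N$-fine instances with $p_{ij}\in\{0,1,\infty\}$ and $C^*=N$ whose graph is a disjoint union of copies of $H$. Unless {\rm P\,=\,NP}, no polynomial-time algorithm finds for all of them a schedule of makespan at most $C^*+cb$ in which each machine $i$ uses memory at most $(1+c/r)M_i$.
\end{theorem}

We use the following result of Feige~\cite{Feige}. Consider formulas in which each clause has three literals on distinct variables, and each variable occurs in exactly five clauses. For some constant $\zeta\in(0,1)$, it is NP-hard to distinguish the satisfiable formulas from those in which every assignment falsifies at least a fraction $\zeta$ of the clauses.

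For $\lambda>0$ and an integer $q\ge1$, a \emph{$(\lambda,q)$-gadget} in $H$ consists of a connected subgraph $F$, weights $m_x\in\mathbb N$ on its vertices with total $W>0$, and a set $P$ of $5q$ vertices that is independent in $F$. We require that, for every vertex set $Z$ with $m(Z)\le\lambda W$, some component of $F-Z$ contains all but at most $q/6$ vertices of $P$.

\begin{lemma}\label{lem-gadget}
Suppose that $H$ has a $(\lambda,q)$-gadget, and let $N\ge2q$. On the instances described in Theorem~\ref{th-hard}, it is NP-hard to find a schedule of makespan less than $N+q/2$ in which each machine $i$ uses memory at most $(1+\zeta\lambda/7)M_i$.
\end{lemma}

\begin{proof}
Take a formula with $\nu$ variables and $5\nu/3$ clauses. By repeating it on new variables, we may assume $\nu\ge N$. There are two machines $D_0$ and $D_1$ of capacity $\nu W$. There are also one machine per clause and one auxiliary machine, all of capacity $2\nu W$.

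Each variable $u$ has a \emph{main} copy and a \emph{spare} copy of $H$. In both, the vertices of $F$ have the weights of the gadget. All other weights in the instance are zero. In the spare copy, the jobs of $F$ are allowed on $D_0$ and $D_1$. In the main copy, the same holds for the jobs of $F-P$, and $P$ is divided into five blocks of $q$ jobs, one for each clause containing $u$. The block of a clause is allowed on the machine of that clause and on $D_\sigma$, where $\sigma\in\{0,1\}$ is the value of $u$ that satisfies the clause. Jobs take time $0$ on $D_0$ and $D_1$, and time $1$ on clause machines.

From further copies of $H$, we take $N-2q$ jobs for each clause machine and $N$ jobs for the auxiliary machine. They take time $1$ and are allowed on that machine only. All remaining jobs take time $0$ and are allowed on the auxiliary machine only.

Suppose that an assignment $\sigma$ satisfies the formula. In the main copy of $u$, put on $D_{\sigma(u)}$ all jobs allowed there, and put the other blocks on their clause machines. Put the jobs of $F$ in the spare copy on $D_{1-\sigma(u)}$. Each of $D_0$ and $D_1$ stores data of $\nu$ copies only, and each clause machine receives at most two blocks. So the instance is feasible and $C^*=N$. It is $N$-fine, since $m_{max}\le W\le\nu W/N$.

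Conversely, take a schedule within the bounds of the lemma. In each of the $2\nu$ copies, every edge of $F$ has an endpoint outside $P$. This job is on $D_0$ or $D_1$, and that machine stores both endpoints. In particular, every vertex of $F$ is stored by $D_0$ or $D_1$. Let $Z_u$ be the set of vertices of $F$, in the main copy of $u$, that are stored by both. Adding the memories of the two machines gives
\[
2\nu W+\sum_um(Z_u)\le(1+\zeta\lambda/7)\,2\nu W .
\]
Call $u$ \emph{good} if $m(Z_u)\le\lambda W$. At most $2\zeta\nu/7$ variables are not good. They occur in at most $10\zeta\nu/7$ clauses, which is less than a fraction $\zeta$ of the $5\nu/3$ clauses.

Let $u$ be good, and consider the component of $F-Z_u$ that contains all but $q/6$ vertices of $P$. Each of its vertices is stored by exactly one of $D_0$ and $D_1$, and adjacent vertices are stored by the same one. So one machine $D_{\sigma(u)}$ stores the whole component, and no job of the component is on $D_{1-\sigma(u)}$. Define $\sigma$ arbitrarily on the other variables. If $\sigma$ falsified a clause with three good variables, each of its three blocks would have at least $5q/6$ jobs on the clause machine. That machine would work for at least $N-2q+5q/2=N+q/2$, which is excluded. Hence $\sigma$ falsifies less than a fraction $\zeta$ of the clauses. An algorithm finding such schedules therefore distinguishes the two kinds of formulas. \qed
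\end{proof}

To prove Theorem~\ref{th-hard}, let $F$ be a breadth-first search tree of the ball, rooted at its center, and let $q=\lfloor b/10\rfloor\ge b/20$. Choose for $P$ a set of $5q$ vertices whose depths have the same parity. Let $m_x$ be the number of vertices of $P$ in the subtree rooted at $x$, so that $W\le5q(r+1)$. For any $Z$, at most $m(Z)$ vertices of $P$ have a path to the root that meets $Z$, and the others lie in one component of $F-Z$. So we have a $(\lambda,q)$-gadget with $\lambda=1/(30(r+1))\ge1/(60r)$. Lemma~\ref{lem-gadget} gives the theorem with $c=\zeta/420$, since then $cb<q/2$.

As $N$ may be arbitrarily large, an additional constant multiple of $m_{max}$ in the memory bound does not help the algorithm. We can now compare the upper and lower bounds.

\begin{theorem}\label{th-threshold}
Assume {\rm P\,$\ne$\,NP}, and let $\CG$ be a class closed under disjoint union.
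\begin{enumerate}
\item[(a)] Suppose that $\CG$ has bounded degree, excludes a fixed minor, and has arbitrarily large connected components. Then $\rho_\CG(N)=\Theta(1/r_N)$ as $N\to\infty$, where $r_N$ is the least integer $r$ with $r\beta(r)\ge N$.
\item[(b)] If $\CG$ is the class of quasi-uniform meshes of dimension $d$, then $\rho_\CG(N)=\Theta(N^{-1/(d+1)})$.
\item[(c)] If $\CG$ is hyperfinite, then $\rho_\CG(N)\to0$. If $\CG$ has unbounded degree, or does not have sublinear separators, then $\rho_\CG(N)$ is bounded below by a positive constant.
\end{enumerate}
\end{theorem}

\begin{proof}
On $N$-fine instances, Theorem~\ref{th-main} gives $\rho_\CG(N)\le\varepsilon+A/N$, and Theorem~\ref{th-hard} gives $\rho_\CG(N)\ge c\min\{1/r,\,b/N\}$.

(a) Since the degree is bounded, $r_N\to\infty$. For the upper bound, use the cover of Section~\ref{sec-def} with $r=\lfloor(r_N-1)/K\rfloor$. Its sets have at most $\beta(r_N-1)<N/(r_N-1)$ vertices, so both $\varepsilon$ and $A/N$ are $O(1/r_N)$. For the lower bound, take $r=r_N$ and $b=\lceil N/r_N\rceil\le\beta(r_N)$. Large components give $\beta(r)>r$ for all $r$, so $r_N\le\lceil\sqrt N\rceil$, and $b\ge10$ for large $N$.

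(b) Let $t=\lceil N^{1/(d+1)}\rceil$. For the upper bound, use the cover by cubes with $r=t$. For the lower bound, let $H$ be the grid $\{1,\dots,t\}^d$, with $r=dt$ and $b=t^d$.

(c) The first claim follows from Theorem~\ref{th-main}(b). For the second, note that $\rho_\CG$ is nonincreasing, so it suffices to consider arbitrarily large values of $N$. If the degree is unbounded, take $r=1$ and $b=N$.

Otherwise, the degree is at most $\Delta$, and for some $\delta>0$ there are subgraphs $F_0$ of graphs of $\CG$, with an arbitrarily large number $t$ of vertices, that have no separator of size at most $\delta t$. Put $\theta=1/(60(\Delta+1))$ and $\lambda=\delta\theta$. Let $F$ be a largest component of $F_0$, and write $|F|$ for its number of vertices. Repeat the following step while it applies: if $|F|>2t/3$, and some $Z$ with $|Z|\le\lambda|F|$ leaves only components with fewer than $(1-\theta)|F|$ vertices, delete $Z$ and replace $F$ by a largest component of $F-Z$. At most $\lambda t/\theta=\delta t$ vertices are deleted in total, and each discarded component has at most $t/2$ vertices. The deleted vertices do not form a separator, so the process stops with $|F|>2t/3$.

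Give $F$ unit weights, and take an independent set $P$ of $5q$ vertices, where $q=\lfloor|F|/(5(\Delta+1))\rfloor$. For large $t$ we have $\theta|F|\le q/6$, so this is a $(\lambda,q)$-gadget. Lemma~\ref{lem-gadget} with $N=2q$ gives $\rho_\CG(2q)\ge\min\{1/4,\ \zeta\lambda/7\}$, and $q$ is arbitrarily large. \qed
\end{proof}

\section{Conclusion}\label{sec-conclu}
On hyperfinite classes, scheduling with memory constraints admits a guarantee in the style of Lenstra, Shmoys and Tardos, for any number of unrelated machines. The algorithm solves a linear program on overlapping sets, and then rounds twice: once to place the cuts and once to assign the jobs. For quasi-uniform meshes, and for minor-free classes of bounded degree that are closed under disjoint union and have large components, its error on fine instances has the best possible order unless P\,=\,NP. That order depends only on the growth of balls.

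Several questions remain open. Theorem~\ref{th-threshold} does not settle the classes of bounded degree that have sublinear separators but are not hyperfinite. Its lower bounds use forbidden pairs of jobs and machines, so the thresholds may be smaller when every job is small on every machine. For identical speeds, we do not know whether Theorem~\ref{th-ident} extends to planar graphs of unbounded degree. Finally, our running times are exponential in the size of the sets of the cover, and a practical implementation would need a faster way to solve the relaxation.

\end{document}
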